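\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\def\R{{\bf R}}
\def\sgn{\mathrm{sgn}}
\def\diag{\mathrm{diag}}
\def\dist{\mathrm{dist}}
\def\poly{\mathrm{poly}}
\def\lm{\lambda}
\def\ep{\epsilon}
\def\cQ{\mathcal Q}
\def\cU{\mathcal U}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\la{\langle}
\def\ra{\rangle}
\allowdisplaybreaks

\title{Universality of the Adiabatic Mechanism in\\ Dynamical System Algorithms of the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
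Dynamical system algorithms for the Ising model slowly deform a quartic potential, in the hope of following the branch of minimum points born at its first bifurcation. We determine the computational power of this mechanism. Every Ising model with polynomially bounded integer couplings can be converted, in polynomial time, into an equivalent Max-Cut problem on an unweighted graph whose branch never degenerates and ends at a maximum cut. If the original ground state is unique up to sign, this branch consists entirely of global minimum points. On the other hand, for unweighted graphs promised to have a non-degenerate branch, deciding whether it ends at a maximum cut is PSPACE-complete. We also prove an adiabatic theorem for the simulated bifurcation algorithm, with no friction, noise or ergodic hypothesis. If the branch is non-degenerate, orbits with small random initial data follow it with probability tending to one, provided that the pump is slow compared with the logarithm of the initial amplitude. No efficient running time is claimed.
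\end{abstract}

\section{Introduction and main results}\label{sec:1}

The Ising model is a common form for many problems of combinatorial optimization. Given a symmetric $n\times n$ matrix $S$ with zero diagonal, one asks for
\begin{align}\label{eqn:ising}
\min_{v\in\{-1,1\}^n}\;E_S(v):=-\frac12v^TSv .
\end{align}
The minimizers are called \emph{ground states}, and they come in pairs $\pm v$. If $-S$ is the adjacency matrix of a graph, the ground states are its maximum cuts, and we identify the graph with this Ising model. The problem is NP-hard (cf.\ \cite{Bar}).

The coherent Ising machine (CIM) \cite{WMW}, the Kerr-nonlinear parametric oscillators \cite{Goto16} and the simulated bifurcation (SB) algorithm \cite{GTD} replace the spins by real amplitudes. Their equilibria are governed by the potential
\begin{align}\label{eqn:pote}
U_p(x)=\frac14\sum_{i=1}^nx_i^4-\frac p2|x|^2-\frac12x^TSx ,
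\end{align}
in which the \emph{pump} $p$ is raised slowly. Liu, Wang, Xiao and Yu \cite{LWXY}, who write $p=\alpha^2-\beta$, proved that for large $p$ the global minimum points of $U_p$ have the signs of ground states (see \cite{LX} for external fields). They also gave a sufficient condition for an SB orbit to be captured by a well.

For large $p$, however, all $2^n$ candidates have wells, so the output is decided by the passage from small to large $p$. It was observed on two examples in \cite[Section 2.2]{LWXY} that the minimum points born at the first bifurcation already give the ground state, and the general case was left open. Later work showed that this branch may change signs, end in a fold, or miss the ground state (cf.\ \cite{WEW,LVV}, and \cite{KB} for the related eigenvector criterion). Instances on which it reaches a ground state are called spectral easy or Ising easy in \cite{LVV}, where they are regarded as efficiently solvable by annealing.

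Three questions remain. Which problems can be brought into this easy class? Can one tell whether the branch will succeed? Does the conservative SB system follow the branch at all? We answer them below.

Let $\lm_1\le\lm_2\le\cdots$ be the eigenvalues of $-S$. For $\lm_1<p<\lm_2$, the only non-zero critical points of $U_p$ are two non-degenerate global minimum points $\pm x_*(p)$ (cf.\ Lemma \ref{lem:three}). We call $x_*$ the \emph{principal branch}, and we put $x_*(p)=0$ for $p\le\lm_1$.

\begin{definition}\label{def:adia}
The model is \emph{adiabatic} if $\lm_1<\lm_2$ and $x_*$ extends to a continuous curve of non-degenerate local minimum points of $U_p$ for all $p>\lm_1$. Then $\sgn(x_*(p))$ is constant for large $p$, and is called the \emph{terminal state}. An adiabatic model is \emph{crossing-free} if $\pm x_*(p)$ are the only global minimum points of $U_p$ for every $p>\lm_1$.
\end{definition}

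A crossing-free model is the ideal case of the mechanism: the global minimum moves analytically from the first bifurcation to the ground state. Our first result says that this case is as general as the Ising problem itself.

\begin{theorem}\label{thm:main}
There is an algorithm which, given a symmetric integer $n\times n$ matrix $J$ with zero diagonal, runs in time polynomial in $n$ and $\max|J_{ij}|$ and returns a simple unweighted graph $G$ with $n$ marked vertices such that
\begin{enumerate}[label=\roman*)]
\item restriction to the marked vertices is a bijection from the ground states of $G$ to those of $J$;
\item $G$ is adiabatic, and its terminal state is a maximum cut;
\item if $J$ has only one pair of ground states, then $G$ is crossing-free.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:np}
Finding a maximum cut is NP-hard for adiabatic graphs whose terminal state is a maximum cut. It is NP-hard under randomized reductions for crossing-free graphs.
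\end{corollary}

Thus neither secondary bifurcations nor first-order transitions are needed for hardness. The branch can in fact carry out any computation in polynomial space.

\begin{theorem}\label{thm:pspace}
The following promise problem is PSPACE-complete: given an adiabatic unweighted graph, decide whether its terminal state is a maximum cut. It remains PSPACE-hard when the maximum cut is unique and is given with the input.
\end{theorem}

Hence, unless NP $=$ PSPACE, success of the branch cannot be characterized by certificates checkable in polynomial time, even when the optimum is known.

These two theorems concern the potential. To connect them with the algorithm, consider the SB system with a linear pump,
\begin{align}\label{eqn:SB}
\ddot x=-\nabla U_{p(t)}(x),\qquad p(t)=p_0+\eta t,\qquad (x(0),\dot x(0))=\delta\zeta ,
\end{align}
where $p_0\le\lm_1$ and $\zeta$ is a random vector in $\R^{2n}$ with a bounded, compactly supported density. In \cite{GTD} the behavior of this system is explained heuristically by adiabatic and ergodic evolution. The difficulties are that a frequency vanishes at $p=\lm_1$, that the other frequencies may be resonant, and that nothing dissipates energy.

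\begin{theorem}\label{thm:SB}
Fix an adiabatic model $S$ and $p_*>0$. If $\delta\to0$ and $\eta\log(1/\delta)\to0$, then
\begin{align}\label{eqn:track}
\min_{\pm}\ \max_{p_0\le p(t)\le p_*}\big(|x(t)\mp x_*(p(t))|+|\dot x(t)|\big)\longrightarrow0
\end{align}
in probability. If the pump is then held at $p_*$, with probability tending to one $\sgn(x(t))$ equals the terminal state, up to a global sign, at all later times.
\end{theorem}

Therefore, in this limit, SB solves every Ising problem after the conversion of Theorem \ref{thm:main}, and predicting its output is PSPACE-hard. We stress that these are not efficient algorithms. The auxiliary vertices of $G$ depend on $J$ and perform an exhaustive search, and Theorem \ref{thm:SB} is a limit theorem for a fixed model.

We now describe the closest earlier work. Theorems \ref{thm:main} and \ref{thm:pspace} are classical counterparts of the universality of adiabatic quantum computation \cite{ADK}. For quantum annealing, Dickson \cite{Dic} proposed auxiliary spins to remove perturbative crossings. Polynomial-space computation is known to occur in homotopy methods for fixed points \cite{GPS}, in local search for weighted Max-Cut \cite{SY}, and in symmetric Hopfield networks \cite{SO}. The last two results use weights of exponential range, and single-flip local search on an unweighted graph stops after polynomially many steps. Here the homotopy is the fixed family \eqref{eqn:pote}, the graph is unweighted, and the path consists of non-degenerate minimum points. Slow passage through a pitchfork or a separatrix is classical in one degree of freedom (cf.\ \cite{Mar,Nei}), whereas Theorem \ref{thm:SB} holds in any dimension.

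Several tools are borrowed. We use reversible computation \cite{Ben,Epp}, the encoding of a circuit by squared gate residuals (cf.\ \cite{FGHS}), and weak limits combined with the virial identity (cf.\ \cite{Bor}). The main new ingredient is an explicit model whose Hessian along the branch touches zero at exactly one pump value. Unfolding this degeneracy, we run a prescribed continuation method forwards and then backwards, and further spins record its result at the turning point. The exponentially small couplings which this requires are then produced by chains with small integer couplings.

This paper is organized as follows. Section \ref{sec:pre} contains preliminaries on the principal branch. In Section \ref{sec:comp} we realize computations with rational couplings. In Section \ref{sec:graph} we pass to unweighted graphs and prove Theorems \ref{thm:main} and \ref{thm:pspace}. In Section \ref{sec:SB}, which is independent of Sections \ref{sec:comp} and \ref{sec:graph}, we prove Theorem \ref{thm:SB}. Two computations are left to the Appendix.

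\section{Mathematical analysis of the principal branch}\label{sec:pre}

In this section we describe the first bifurcation and collect the perturbation tools.

\subsection{The first bifurcation}

It is convenient to allow diagonal entries. For a symmetric $N\times N$ matrix $L$ with eigenvalues $\lm_1\le\lm_2\le\cdots$, let
\begin{align*}
U^L_p(x)=\frac14\sum_ix_i^4+\frac12x^T(L-p)x .
\end{align*}
Then \eqref{eqn:pote} is the case $L=-S$, and Definition \ref{def:adia} applies to $L$. Since $U^{aL+b}_{ap+b}(\sqrt a\,x)=a^2U^L_p(x)$ for $a>0$, its notions are invariant under $L\mapsto aL+b$. At a non-degenerate local minimum point $3x_i^2>p-L_{ii}$. Hence the signs along a branch are constant for $p>\max_iL_{ii}$.

If $x$ is a critical point and $A=\diag(x_i^2)+L-p$, then $Ax=0$ and
\begin{align}\label{eqn:id}
U_p^L(z)-U^L_p(x)=\frac14\sum_i(z_i^2-x_i^2)^2+\frac12z^TAz .
\end{align}

\begin{lemma}\label{lem:three}
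If $\lm_1<p<\lm_2$, then $U_p^L$ has exactly two non-zero critical points $\pm x_*(p)$. They are non-degenerate global minimum points.
\end{lemma}

\begin{proof}
The origin is not a minimum point, so a critical point $x\ne0$ exists. For any such $x$, the second eigenvalue of $A$ is at least $\lm_2-p>0$. Thus $A\ge0$ and $\ker A=\R x$. By \eqref{eqn:id}, the global minimum points are exactly $\pm x$. The Hessian $A+2\diag(x_i^2)$ is positive definite.
\end{proof}

\subsection{Persistence of minimum points}

Our constructions start from an input of size $s$, where $s=n+\max|J_{ij}|$ in Theorem \ref{thm:main}. They introduce a bounded number of parameters, one after another. A quantity is \emph{moderate} if it is at most $2^{\poly(s)}$.

In Sections \ref{sec:pre}--\ref{sec:graph}, $C\ge1$ denotes a moderate constant which may change from line to line. It may depend on the parameters already fixed, but not on later ones, nor on the continuation variable ($p$, $t$ or $\lm$). A parameter is \emph{small} if it is below $1/C$ for a suitable such $C$. So every small parameter can be taken to be $2^{-\poly(s)}$ with a fixed polynomial, and all matrices below are computable in polynomial time.

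We call $z_*$ a \emph{strong minimum} of $F$ if $F(z)-F(z_*)\ge|z-z_*|^2/C$ for $|z-z_*|\le1/C$. It is \emph{global} if $F(z)-F(z_*)\ge\min\{|z-z_*|^2,1\}/C$ for all $z$. Our functions have moderate third derivatives on balls of moderate radius. Hence $D^2F\ge1/C$ on a ball of radius $1/C$ about a strong minimum.

\begin{lemma}\label{lem:pert}
Let $\Omega$ be a closed convex set containing the ball $\mathcal B$ with center $z_*$ and radius $r$. Suppose that $F(z)-F(z_*)\ge\gamma|z-z_*|^2$ on $\Omega$ and $D^2F\ge\gamma$ on $\mathcal B$. Let $D^2R\ge-\gamma/2$ on $\Omega$ and $b:=|\nabla R(z_*)|\le\gamma r/16$. Then $\tilde F=F+R$ has a unique critical point $z'$ in $\mathcal B$, and
\begin{align*}
|z'-z_*|\le\frac{2b}\gamma,\qquad 0\le\tilde F(z_*)-\tilde F(z')\le\frac{b^2}\gamma,\qquad \tilde F(z)-\tilde F(z')\ge\frac\gamma4|z-z'|^2\quad\text{on }\Omega .
\end{align*}
\end{lemma}

\begin{proof}
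With $d=|z-z_*|$ we have $\tilde F(z)-\tilde F(z_*)\ge\frac34\gamma d^2-bd$ on $\Omega$. So a minimum point $z'$ on $\Omega$ lies within $4b/(3\gamma)\le r/12$ of $z_*$, and the first two estimates hold. On $\mathcal B$ we have $D^2\tilde F\ge\gamma/2$, which gives uniqueness and the third estimate there. If $d\ge r$, then $\tilde F(z)-\tilde F(z')\ge\frac{11}{16}\gamma d^2$ and $|z-z'|\le\frac{13}{12}d$.
\end{proof}

We shall use the following two facts repeatedly.
\begin{enumerate}[label=(P\arabic*)]
\item By Lemma \ref{lem:pert}, a strong minimum moves little and stays strong under a perturbation which is $C^2$-small near it. A global one stays global if, in addition, the perturbation is uniformly small on a set outside which the new function exceeds the old minimum value by $1/C$.
\item The same conclusions hold when we add a non-negative quadratic polynomial $R$ with $R(z_*)$ small, however large its coefficients. Indeed, the sum is uniformly convex on the same ball, it is nowhere smaller than $F$, and its value at $z_*$ is almost $F(z_*)$.
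\end{enumerate}
By local uniqueness, a continuous curve of strong minima is perturbed to a continuous curve.

The next lemma is uniform in the pump.

\begin{lemma}\label{lem:quad}
There is an absolute constant $k_0\ge1$ with the following property. Let $z$ be a critical point of $U=U_p^L$ with $D^2U(z)\ge\gamma$, where $0<\gamma\le1$. Put $\Gamma=(N(2+\|L\|)/\gamma)^{k_0}$, and let $R$ be a quadratic form with $\|D^2R\|\le h\le\Gamma^{-2}$. Then $U+R$ has a unique critical point $z'$ within $(1+|z|)/\Gamma$ of $z$. Its Hessian is at least $1/\Gamma$, and
\begin{align*}
|z'-z|\le\Gamma h|z|,\qquad|(U+R)(z')-U(z)-R(z)|\le\Gamma h^2|z|^2 .
\end{align*}
Suppose also that $z$ belongs to a finite set $Z$ of global minimum points with $U-\min U\ge\gamma\,\dist(\cdot,Z)^2$. Then $(U+R)(x)-(U+R)(z')\ge|x-z'|^2/\Gamma$ whenever $z$ is a nearest point of $Z$ to $x$.
\end{lemma}

\begin{proof}
Let $l=1+\max_i\sum_j|L_{ij}|$. The equation for the largest coordinate gives $|z|_\infty^2\le\max\{p+l,0\}$, so $z$ is polynomially bounded if $p\le100l$. If $p>100l$, then $3z_i^2\ge p-l$ and $|z_i||z_i^2-p|\le l|z|_\infty$ give
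\begin{align}\label{eqn:large}
|z_i^2-p|\le2l ,
\end{align}
and $D^2U\ge p$ within $\sqrt p/10$ of $z$. In both cases $D^2U\ge\gamma/2$ on a ball of radius $(1+|z|)/\Gamma_0$, with $\Gamma_0$ polynomial in $N$, $\|L\|$ and $1/\gamma$. Apply Lemma \ref{lem:pert} with half this radius and $b\le h|z|$. For the last assertion take $\Omega$ to be the Voronoi cell of $z$.
\end{proof}

\begin{definition}\label{def:rob}
An adiabatic matrix $L$ is \emph{robustly adiabatic} if there is $p_1\in[\lm_1+1/C,\lm_2-1/C]$ such that $D^2U^L_p(x_*(p))\ge1/C$ for all $p\ge p_1$. It is \emph{robustly crossing-free} if also $U^L_p(x)-U^L_p(x_*(p))\ge\dist(x,\{\pm x_*(p)\})^2/C$ for all $x$ and all $p\ge p_1$.
\end{definition}

By Lemma \ref{lem:three}, to verify this definition it suffices to construct a continuous curve of non-zero critical points for $p\ge p_1$ with the stated bounds.

\section{Computation along the principal branch}\label{sec:comp}

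We first write two computations as continuation problems. Then we put any such problem into a quartic normal form, realize the normal form by a pump sweep, and record the output.

\subsection{Two programs}

Let $\theta(u)=\frac1{24}\sum_{j=0}^4(-1)^j\binom4j(4u-j)_+^4$. This function is $C^3$ and non-decreasing, equals $0$ for $u\le0$, and equals $1$ for $u\ge1$. A \emph{smooth circuit} is a circuit of polynomial size whose gates are rational affine combinations, products and $\theta$, and whose gate values are moderate for moderate inputs. By the chain rule its derivatives up to order three are then moderate too. Boolean circuits act on $[0,1]$-valued inputs through the gates $1-b$ and $bb'$.

\begin{definition}
A \emph{program} with output $\tau\in\{-1,1\}^n$, where $\tau_1=1$, is a vector function $f(w,t)$ computed by a smooth circuit, with $f(0,0)=0$, such that $|f(\cdot,t)|^2$ has a continuous curve of strong minima $w(t)$, $0\le t\le1$, with $w(0)=0$, $|w(t)|\le C$ and $w_i(1)=\tau_i$ for $i\le n$. The program is \emph{global} if these minima are global.
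\end{definition}

The curve $w(t)$ is $C$-Lipschitz by the implicit function theorem. Below we use a time interval of moderate length, which can be rescaled to $[0,1]$.

\begin{lemma}\label{lem:clock}
Let $\phi$ be computed by a smooth circuit and vanish outside $[0,4]$. Let $F(k)$, $0\le k<2^m$, be an affine function of the output of a Boolean circuit of polynomial size applied to the digits of $k$. Then $\sum_k\phi(t-8k)F(k)$ is computed by a smooth circuit.
\end{lemma}

\begin{proof}
Put $r_m=t$, and for $j=m-1,\dots,0$ put
\begin{align*}
d_j=r_{j+1}-2^{j+3},\quad b_j=\theta(d_j+\tfrac52),\quad r_j=r_{j+1}-2^{j+3}b_j,\quad g_j=1-\theta(d_j+\tfrac72)+\theta(d_j+\tfrac32).
\end{align*}
The circuit returns $\phi(r_0)F(b)\prod_jg_j$. If no $g_j$ vanishes, the $b_j$ are the binary digits of some $k$, and $r_0=t-8k$. Conversely, if $t-8k\in[0,4]$, then inductively $d_j\notin(-4,0)$, $g_j=1$, and $b_j$ is the $j$th digit of $k$.
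\end{proof}

In the first program every candidate acquires a well at its own time. Lower energies come first, and earlier wells are deeper.

\begin{lemma}\label{lem:search}
For $J$ as in Theorem \ref{thm:main}, there is a global program whose output is a ground state of $J$.
\end{lemma}

\begin{proof}
Define the positive integers
\begin{align*}
k(v)=2^n\Big(E_J(v)+1+\sum_{i<j}|J_{ij}|\Big)+\sum_i2^{n-i}\frac{1-v_i}2,\qquad v\in\{-1,1\}^n,
\end{align*}
and take $2^m>\max k(v)$. The last $n$ digits of $k(v)$ determine $v$. The minimizer $\tau$ of $k$ is a ground state with $\tau_1=1$. By Lemma \ref{lem:clock}, a smooth circuit computes
\begin{align*}
a(t)=\sum_v\phi(t-8k(v))\,v,\qquad\phi(u)=\theta(u)-\theta(u-3).
\end{align*}
For $w\in\R^n$ let $\chi=\prod_i\theta(4w_i^2-1)$ and $\bar w_i=2\theta(w_i+\frac12)-1$, so that $\bar w=\sgn(w)$ when $\chi\ne0$. With $u=t-8k(\bar w)$ and $0\le t\le2^{m+3}$, let $f=(f_0,f_1)$, where
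\begin{align*}
f_0=2^m\theta(t)-\chi\,\theta(u-2)\,(2^m-k(\bar w)),\qquad f_1=w-a(t)-\chi\,\theta(u-1)\,(\bar w-a(t)).
\end{align*}
Put $t_1=8k(\tau)+3$. Let $w(t)=a(t)$ for $t\le t_1$, and $w(t)=\tau$ afterwards. Note that $a(t)=\tau$ on $[t_1-2,t_1]$.

For $t\le t_1$ we have $f_1=w-a(t)$ identically, and $f_0\ge0$ is minimal at $w(t)$. For $t\ge t_1$ we have $f(\tau,t)=(k(\tau),0)$. Moreover $f_0-k(\tau)\ge1-\chi$ if $\bar w=\tau$, and $f_0-k(\tau)\ge1$ otherwise. In both cases $|w-\tau|\le|f_1|+2\sqrt n\,(f_0-k(\tau))$. Hence $|f|^2-k(\tau)^2\ge|w-\tau|^2/(1+4n)$.
\end{proof}

\begin{lemma}\label{lem:rev}
Let Boolean circuits be given for a bijection $\pi$ of $\{0,1\}^m$, for $\pi^{-1}$, and for a map $\psi:\{0,1\}^m\to\{-1,1\}^n$ with $\psi_1=1$. Let $\bar k\ge1$ be given in binary. Then there is a program with output $\psi(\pi^{\bar k}(0))$.
\end{lemma}

\begin{proof}
Let $w=(O,X,Y)\in\R^n\times\R^m\times\R^m$. Put $\bar X=\theta(3X-1)$ and $\bar Y=\theta(3Y-1)$ coordinatewise. We set $f=w-\mathrm{target}$ for $0\le t\le8\bar k-1$. The target of $O$ is $\theta(t-8\bar k+2)\psi(\bar X)$. The other targets are given at integer times by the table, in which $z=\pi^k(0)$ and $z'=\pi(z)$.
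\begin{center}
\begin{tabular}{lccccccc}
\toprule
$t-8k$&0&1&2&3&4&5&6, 7\\
\midrule
target of $X$&$\bar X$&$\bar X$&$\pi^{-1}(\bar Y)$&$0$&$\bar Y$&$\bar X$&$\bar X$\\
target of $Y$&$0$&$\pi(\bar X)$&$\bar Y$&$\bar Y$&$\bar Y$&$\bar X$&$0$\\
$(X(t),Y(t))$&$(z,0)$&$(z,z')$&$(z,z')$&$(0,z')$&$(z',z')$&$(z',z')$&$(z',0)$\\
\bottomrule
\end{tabular}
\end{center}
Between consecutive integers we interpolate all three rows with weights $1-\theta$ and $\theta$. The weights of the targets are computed by Lemma \ref{lem:clock}. Along this curve, a rounded register occurs with non-zero weight only while it is Boolean, and there the rounding is constant within distance $1/3$. Hence $f(w,t)=w-w(t)$ for $|w-w(t)|\le1/3$.
\end{proof}

\subsection{A quartic normal form}

Write $y^{\circ2}=(y_1^2,\dots,y_d^2)$. For each $d$, let $Q$ be a rational quadratic form on $\R^d$, computable in time $\poly(d)$, with $\frac14|X|^2\le Q(X)\le\frac12|X|^2$. It will be specified in \eqref{eqn:Q}.

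\begin{proposition}\label{prop:normal}
From a program with output $\tau$ one can construct $d$, a rational matrix $M$ and a rational quadratic polynomial $P$ such that
\begin{align}\label{eqn:Phi}
\Phi_\lm(y)=Q(y^{\circ2}-My)+P(y)+\lm|y|^2
\end{align}
has a continuous curve of strong minima $y(\lm)$, $0\le\lm<\infty$, with $|y(\lm)|\le C$ and $\tau_iy_i(0)\ge1/C$ for $i\le n$. These minima are global if the program is global.
\end{proposition}

\begin{proof}
\emph{Step 1: a circuit of squares.} Let $C_0\ge1+\max_t|f(w(t),t)|^2$ be moderate. By (P2), for small $\nu$ the curve of minima persists for $|f|^2+\nu|w|^2$. Fix a moderate $R$ with $\nu R^2\ge4C_0$.

On the set $\{|w|\le R,\ |t|\le2\}$ we approximate $f$ in $C^2$, closely enough for (P1), by a function $\tilde f$ of the form
\begin{align}\label{eqn:circ}
\alpha_j=\ell_j(t,w,o_1,\dots,o_{j-1}),\qquad o_j=\alpha_j^2,\qquad\tilde f=\ell(t,w,o).
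\end{align}
Here $\ell_j$ and $\ell$ are rational linear maps, there are polynomially many gates, and their values are moderate on this set. To obtain \eqref{eqn:circ}, first replace each $\theta$ by the polynomial circuit from Lemma \ref{lem:app1}. The original circuit amplifies the errors by at most a moderate factor. Next use $4ab=(a+b)^2-(a-b)^2$. Finally replace each gate by its increment from $(w,t)=(0,0)$, using $(\bar a+\alpha)^2-\bar a^2=2\bar a\alpha+\alpha^2$, and round the constants $\bar a$ to polynomially many digits. Since $f(0,0)=0$, no constant term remains.

\emph{Step 2: lifting.} Regard $t,w,\alpha,o$ and one more scalar $o_0$ as independent variables. We shall choose $\mu$, $1/T$ and $\ep$ small, in this order. Let $y=(\ep w,\ep o,\ep o_0,\alpha,Tt)$ and
\begin{align*}
\Phi_\lm={}&Q\big(\ep^2(w,o,o_0)^{\circ2},\ \alpha^{\circ2}-o,\ T^2t^2-o_0\big)+\sum_j(\alpha_j-\ell_j)^2\\
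&+\mu\big(|\ell|^2+\nu|w|^2\big)+(t-1)^2+\lm|y|^2 .
\end{align*}
This has the form \eqref{eqn:Phi}. With $t_*=1/(1+\lm T^2)$ we have
\begin{align*}
(t-1)^2+\lm T^2t^2=(t-t_*)^2/t_*+\mathrm{const},
\end{align*}
and we discard the constant. Let $\Psi$ be obtained by replacing the $\ep^2$-entries of $Q$ by zero and dropping $\lm|\alpha|^2+\lm\ep^2|(w,o,o_0)|^2$.

By the triangular form of \eqref{eqn:circ}, we may use as global coordinates $w$ and
\begin{align*}
e=\mu^{-1/2}\big(\alpha^{\circ2}-o,\ T^2t^2-o_0,\ (\alpha_j-\ell_j)_j,\ (t-t_*)/\sqrt{t_*}\big).
\end{align*}
Then $\Psi/\mu=Q_1(e)+|\ell|^2+\nu|w|^2$ for a quadratic form $Q_1\ge|e|^2/4$. On the set $\mathcal K=\{|w|\le R,\ Q_1(e)\le4C_0\}$, induction over the gates shows that $\ell$ is $C\sqrt\mu$-close to $\tilde f(w,t_*)$ in $C^2$. Outside $\mathcal K$ we have $\Psi\ge4C_0\mu$. So (P1) gives a curve of strong minima of $\Psi$, with $w$ close to $w(t_*)$.

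At these minima
\begin{align}\label{eqn:small}
|(t,w,\alpha,o,T^2t^2-o_0)|^2\le Ct_* .
\end{align}
This is clear if $t_*\ge1/C$. Otherwise the point $(w,e)=(0,0)$ lies in the ball on which we minimize. It gives $\Psi\le Ct_*$ at the minimum, hence $|w|^2+|e|^2\le Ct_*$, and \eqref{eqn:small} follows.

\emph{Step 3: the dropped terms.} In the coordinates appearing in \eqref{eqn:small}, $\Psi$ depends on $\lm$ and $T$ only through $t_*$, and its third derivatives do not depend on $t_*$. These coordinates are $C$-Lipschitz functions of $(w,e)$ on $\mathcal K$, so the minima are strong in them, uniformly in $t_*$. Since $\lm t_*\le T^{-2}$, the term $\lm|\alpha|^2$ is at most $C/T^2$ at the minimum. We add it by (P2). The same test point shows that \eqref{eqn:small} still holds.

Now fix $T$ and return to the coordinates $(t,w,\alpha,o,o_0)$. The term $\lm\ep^2|(w,o,o_0)|^2$ is at most $C\ep^2$ at the minimum, and (P2) applies again. Restoring the $\ep^2$-entries of $Q$ is a $C^2$-small change on $\mathcal K$, while outside $\mathcal K$ we have $\Phi_\lm\ge\Psi/2\ge2C_0\mu$. Thus (P1) applies. At $\lm=0$ we have $t_*=1$, so $y_i(0)/\ep$ is close to $\tau_i$ for $i\le n$.
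\end{proof}

\subsection{A model which is degenerate at one pump value}

Fix $d$, and let $K$ and $W_0$ be large absolute integer constants. Put $W=W_0d$. We take $9W$ \emph{$c$-spins} with mean $\bar c$, and $W$ \emph{$r$-spins}. Among the $c$-spins we select $d$ disjoint pairs, whose amplitudes we write as $a_j\pm y_j$.

Decompose $\R^{10W}=E_0\oplus E_1\oplus E_2$ orthogonally. Here $E_0$ consists of the vectors $(c,r)$ which are constant on each group, and $E_1$ is spanned by the differences within the pairs. Define $B_0$ by
\begin{align*}
B_0(c,r)=(8c-3r,\,-27c)\ \text{ on }E_0,\qquad B_0=-3\ \text{ on }E_1,\qquad B_0=K\ \text{ on }E_2 .
\end{align*}
It is symmetric because the group sizes are in the ratio $9:1$. Its lowest eigenvalues are $4-\sqrt{97}$ and $-3$, so we take $p_1=-4$.

The critical points $x^\circ(p)=(c,qc)\in E_0$ with $c>0$ and $q>1$ are given by
\begin{align*}
c^2=\frac{8+27/q-3q}{q^2-1},\qquad p=c^2+8-3q,\qquad1<q<\frac{4+\sqrt{97}}3 .
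\end{align*}
As $q$ decreases, $c$ increases from $0$ to $\infty$, and $p$ increases from $4-\sqrt{97}$ to $\infty$. The Hessian at $x^\circ(p)$ acts on $E_1$ as the scalar
\begin{align}\label{eqn:omega}
\omega(p)=3c^2-3-p=\frac{(q-3)^2(3q^2+7q+6)}{q(q^2-1)} .
\end{align}
It vanishes only at $q=3$, where $c=1$, $p=0$ and $dp/dq=-9/2$. Hence $\omega(p)=p^2/9+O(p^3)$.

Let $u\in E_0\oplus E_2$ be the corresponding component of $x-x^\circ(p)$. We prove in Lemma \ref{lem:app2} that, for $p\ge-4$ and $x\cdot x^\circ(p)\ge0$,
\begin{align}\label{eqn:base}
U^{B_0}_p(x)-U^{B_0}_p(x^\circ(p))\ge\frac{|u|^2}C+
\begin{cases}\frac14|y^{\circ2}|^2+\omega|y|^2,&c\le4,\\ |y|^2,&c>4.\end{cases}
\end{align}

Let $H$ be the Hessian at $x^\circ(0)$ on $E_0\oplus E_2$. It preserves both summands. It is at least $K$ on $E_2$, and has eigenvalues $19\pm\sqrt{145}$ on $E_0$. Let $\Pi u\in\R^d$ be the vector of pair means of $u$. Then $\|\Pi|_{E_0}\|^2\le1/W_0$, $\|\Pi|_{E_2}\|\le1$ and $\Pi E_2=\R^d$. For large $K$ and $W_0$ the form
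\begin{align}\label{eqn:Q}
Q(X)=\tfrac12|X|^2-18\,X^T\Pi H^{-1}\Pi^TX
\end{align}
is therefore admissible in Proposition \ref{prop:normal}. We also write $Q$ for its matrix.

\begin{proposition}\label{prop:core}
From a program with output $\tau$ one can construct a robustly adiabatic rational matrix $B_1$ with $p_1=-4$ and terminal state $(1,\dots,1)$. Along its principal branch,
\begin{align}\label{eqn:reg}
\tau_iy_i\ge1/C\quad(i\le n,\ |p|\le1/C),\qquad\sqrt{1+|p|}\le C\bar c,\quad|x_*(p)|\le C\bar c\quad(p\ge-4).
\end{align}
If the program is global, $B_1$ is robustly crossing-free.
\end{proposition}

\begin{proof}
Take $d,M,P$ from Proposition \ref{prop:normal}, and write $P=P(0)+P_1+P_2$ with $P_j$ homogeneous of degree $j$. Choose a rational linear map $\Xi:\R^d\to E_2$ with $3\Pi\Xi=-QM$. For small $\kappa$, define $B_1$ by $U^{B_1}_p=U^{B_0}_p+R$, where $R$ is the quadratic form
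\begin{align*}
R(x)=-\kappa\,x^TH\Xi y+\kappa^2\Big(\tfrac12|\Xi y|_H^2+Q(My)+P_2(y)\Big)+\kappa^3\,\bar c\,P_1(y)
\end{align*}
and $|u|_H^2=u^THu$. Since $H\Xi y\in E_2$, we have $x^TH\Xi y=u^TH\Xi y$. From now on let $a=1/(200k_0)$.

\emph{The range $|p|\ge\kappa^a$, $p\ge-4$.} By \eqref{eqn:omega} and \eqref{eqn:base}, Lemma \ref{lem:quad} applies with $Z=\{\pm x^\circ(p)\}$, $\gamma=\kappa^{2a}/C$, $\Gamma\le C\kappa^{-1/100}$ and $h=C\kappa$. It gives a curve of global minimum points close to $x^\circ(p)$, with the required bounds.

\emph{The range $|p|\le\kappa^a$.} For $0\le\vartheta\le1$ put
\begin{align*}
\Phi^\vartheta_\lm(y)=Q(y^{\circ2}-\vartheta My)+\vartheta^2P_2(y)+\vartheta^3P_1(y)+\lm|y|^2 .
\end{align*}
Take a ball about $0$ of moderate radius which contains the $2$-neighborhood of $0$ and of the whole curve $y(\lm)$. Before choosing $\kappa$, fix a moderate $\Lambda$ such that every $\Phi^\vartheta_{\Lambda^2/9}$ has Hessian at least $1$ on this ball and exceeds $1$ for $|y|\ge1$. Each of these functions has a global strong minimum, and for $\vartheta=1$ it is $y(\Lambda^2/9)$.

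Let $\varrho=\max\{\kappa,|p|/\Lambda\}$ and $\vartheta=\kappa/\varrho$, and rescale $p=\varrho\hat p$, $y=\varrho\hat y$, $u=\varrho^2\hat u$. The terms of $U^{B_0}_p$ which contain $y_j$ are
\begin{align*}
\tfrac12y_j^4+\big(\omega+6c\,(\Pi u)_j+3(\Pi u)_j^2\big)y_j^2 .
\end{align*}
Completing the square in $\hat u$, we obtain
\begin{align}\label{eqn:window}
\frac{U^{B_1}_p(x)-U^{B_0}_p(x^\circ(p))}{\varrho^4}=\frac12\big|\hat u-\vartheta\,\Xi\hat y+6H^{-1}\Pi^T\hat y^{\circ2}\big|_H^2+\Phi^\vartheta_{\hat p^2/9}(\hat y)+O(C\varrho)
\end{align}
in $C^2$ on moderate balls. Also $\varrho^{-4}|R|\le C(|\hat u||\hat y|+|\hat y|^2+|\hat y|)$. By \eqref{eqn:base}, the left side of \eqref{eqn:window} is therefore large outside a moderate ball in the half-space $x\cdot x^\circ\ge0$. So (P1) applies.

For $|p|\le\Lambda\kappa$ we have $\vartheta=1$, and we perturb the curve $y(\hat p^2/9)$. For $\Lambda\kappa\le|p|\le\kappa^a$ we have $|\hat p|=\Lambda$, and we perturb the global strong minimum found above. At each junction both pieces are the global minimum point near $x^\circ(p)$, so they form one continuous curve. For bounded $p$, coercivity turns global strong minimality on the half-space into the growth bound of Definition \ref{def:rob}.

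Now fix $\kappa$. The first inequality in \eqref{eqn:reg} holds at $p=0$, and $x_*$ is $C$-Lipschitz near $0$. The remaining assertions hold because $|x_*(p)-x^\circ(p)|\le c/2$.
\end{proof}

\subsection{Recording the output}

As $p$ passes through $0$, the program is run to its end and then undone. We keep its output in $n$ new spins which bifurcate at $p=0$.

\begin{proposition}\label{prop:latch}
From a program with output $\tau$ and an integer Ising model $J$ on $n$ spins one can construct a robustly adiabatic rational matrix $B$ with terminal state $(1,\dots,1,\tau)$. If the program is global and $\pm\tau$ are the only ground states of $J$, then $B$ is robustly crossing-free.
\end{proposition}

\begin{proof}
Let $x_*$ be the branch of $B_1$. By \eqref{eqn:reg} there is a moderate integer $C_1$ such that $C_1\bar c\ge2\sum_{i\le n}|y_i|$ along it for $p\ge-4$. Put $g(x)=(y_1+C_1\bar c,y_2,\dots,y_n)$. Take a small rational $h$ for which $h_1=h^{1+a/4}$ is rational, and define $B$ by
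\begin{align*}
U^B_p(x,\xi)=U^{B_1}_p(x)+\sum_{i=1}^n\Big(\frac{\xi_i^4}4-\frac{p\xi_i^2}2\Big)+hE_J(\xi)-h_1\,\xi\cdot g(x).
\end{align*}
The value $p_1=-4$ still separates the two lowest eigenvalues.

\emph{The range $|p|\ge h^a$, $p\ge-4$.} Apply Lemma \ref{lem:quad} to the last two terms, with $\gamma=h^a/C$. It gives a curve of non-degenerate minimum points near $(x_*(p),\sqrt{p_+}\,\tau)$.

In the global case take $Z=\{(\pm x_*(p),\sqrt{p_+}\,v):v\in\{-1,1\}^n\}$. For $p<0$ this finishes the argument. For $p>0$, by symmetry it suffices to compare the wells near $(x_*(p),\sqrt p\,v)$. Up to a common constant, their minimum values are
\begin{align*}
hpE_J(v)-h_1\sqrt p\;v\cdot g(x_*(p))+O\big(Ch^{1.9}(1+p)\big).
\end{align*}
For $v=-\tau$, the main term exceeds that for $\tau$ by at least $h_1\sqrt p\,C_1\bar c$. For $v\ne\pm\tau$ it does so by at least $hp/2$. Indeed $E_J(v)\ge E_J(\tau)+1$, and the second term favors $\tau$ if $p\le1/C$ by \eqref{eqn:reg}, while it is $O(Ch_1p)$ if $p\ge1/C$. Both gaps dominate the error, and both are at least $h^2(1+p)$. The wells are at squared distance at most $C(1+p)$ from each other. So the growth bounds on the Voronoi cells give the bound of Definition \ref{def:rob}.

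\emph{The range $|p|\le h^a$.} Let $b=h_1g(x_*(p))$, so that $h_1/C\le\tau_ib_i\le Ch_1$. Let $\zeta_i$ be the root of $\zeta^3-p\zeta=b_i$ with sign $\tau_i$. Then $|\zeta_i|\le Ch^{a/2}$. Since $b_i/\zeta_i=\zeta_i^2-p$ increases with $|\zeta_i|$, we also have $|\zeta_i|\le C|\zeta_j|$ for all $i,j$. Moreover,
\begin{align*}
\varphi_i(\xi):=\frac{\xi^4}4-\frac{p\xi^2}2-b_i\xi=\varphi_i(\zeta_i)+\frac{(\xi^2-\zeta_i^2)^2}4+\frac{b_i}{2\zeta_i}(\xi-\zeta_i)^2 ,
\end{align*}
and $\varphi_i''\ge b_i/\zeta_i\ge h^{1-a/4}/C$ for $|\xi-\zeta_i|\le|\zeta_i|/3$.

Apply Lemma \ref{lem:pert} to $F=U_p^{B_1}(x)+\sum_i\varphi_i(\xi_i)$ at $(x_*(p),\zeta)$, with $\gamma=h^{1-a/4}/C$ and $r=\min_i|\zeta_i|/3$. Take $\Omega=\{x\cdot x_*(p)\ge0\}$ in the global case, and $\Omega=\mathcal B$ otherwise. The remainder $hE_J(\xi)-h_1\xi\cdot g(x-x_*(p))$ has Hessian $O(Ch)$, and gradient $O(Chr)$ at the center. Thus the hypotheses hold for small $h$.

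Finally, the pieces agree at the junctions. At $p=h^a$, the point given by Lemma \ref{lem:quad} lies in $\mathcal B$. At $p=-h^a$, the ball $\mathcal B$ lies in the uniqueness ball of Lemma \ref{lem:quad}.
\end{proof}

\section{Reduction to unweighted graphs}\label{sec:graph}

The matrix $B$ has entries of exponential precision. We first replace it by a matrix with small integer entries, and then by a graph.

\subsection{Small integer couplings}

Suppose that a set of spins is divided into $N$ groups. The \emph{lift} of $\sigma\in\{-1,1\}^N$ is the vector equal to $\sigma_j$ on the $j$th group.

\begin{proposition}\label{prop:int}
Let $B$ be a robustly adiabatic rational $N\times N$ matrix with terminal state $\sigma^*$, and let $J'$ be an Ising model on $N$ spins with polynomially bounded integer couplings. One can construct an adiabatic matrix $L$ with polynomially bounded integer entries such that
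\begin{enumerate}[label=\roman*)]
\item the terminal state of $L$ is the lift of $\sigma^*$;
\item the sign vectors minimizing $x^TLx$ are the lifts of the ground states of $J'$;
\item if $B$ is robustly crossing-free and $\pm\sigma^*$ are the only ground states of $J'$, then $L$ is crossing-free.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} After rounding (Lemma \ref{lem:quad}), scaling and shifting, we may assume that $B$ is an integer, diagonally dominant matrix with positive diagonal. Expanding its entries in base $4$, we write
\begin{align*}
y^TBy=\sum_l4^{m_l}\ell_l(y)^2
\end{align*}
with polynomially many terms, where each $\ell_l$ is $y_i$ or $y_i\pm y_j$.

Let $\ep=1/(100N)$, and let $1/\mu\ge2N(1+\|J'\|)^2$ be a polynomially bounded integer. We shall choose a large moderate $\Lambda$, and then a small $\kappa=2^{-4D}$, so that $D$ is polynomial.

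The $j$th group consists of one spin $y_j$ and of pairs $a_{jk}\pm z_{jk}$. All groups have the same, polynomially large, number of pairs. Put $g_j=z_{j1}-\ep y_j$, $t_j=z_{j,3D+1}$, and
\begin{align*}
\cU_j=\sum_k(a_{jk}-y_j)^2+g_j^2+\sum_{k=1}^{3D}\big(z_{j,k+1}-\tfrac12z_{jk}\big)^2 .
\end{align*}
The $z_{jk}$ with $k>3D+1$ are called \emph{spare}, and form a vector $w$. To each $l$ we assign its own spare variables $w_1,\dots,w_{r-1}$, where $r=D-m_l\ge D/2$, and the chain
\begin{align*}
\sum_{i=1}^r\big(w_i-\tfrac12w_{i-1}\big)^2,\qquad w_0:=\ell_l(t),\quad w_r:=0 .
\end{align*}
Let $\cC(t,w)$ be the sum of all chains and of the squares of the unused spare variables. Note that $\cC(0,w)\ge|w|^2/4$.

The residuals $e_i=w_i-w_{i-1}/2$ of a chain are subject only to $\sum_i2^{i-r}e_i=-2^{-r}\ell_l(t)$. So the minimum of the chain is $\frac344^{-r}\ell_l(t)^2/(1-4^{-r})$, and
\begin{align}\label{eqn:chain}
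\min_w\cC(t,w)=\tfrac34\kappa^{1/2}\,t^T\tilde Bt,\qquad\tilde B\ge0,\quad\|\tilde B-B\|\le C\kappa^{1/4}.
\end{align}
The minimum is attained at a linear function $w(t)$ with $|w(t)|\le C|t|$. Define $L$ by
\begin{align*}
\tfrac12x^TLx=\cQ(x):=\sum_j\cU_j+\cC(t,w)+\mu E_{J'}(g).
\end{align*}
Since $|\mu E_{J'}(g)|\le|g|^2/4$, we have $L\ge0$. A polynomially bounded multiple of $L$ has polynomially bounded integer entries, and that multiple is the matrix we return.

On the lift of $\sigma$ we have $\cQ=\ep^2(N+\mu E_{J'}(\sigma))<1/2$. On any other sign vector some $|a_{jk}-y_j|\ge1$, so $\cQ\ge1$. This proves ii).

\emph{Step 2: $p\le\Lambda\kappa^2$.} Let $v_j$ be the vector supported on the $j$th group with $y_j=1$, $\cU_j=0$ and $w=0$. It has $t_j=\ep\kappa^{3/4}$. Let $q_2$ and $q_4$ be the sums of the squares and of the fourth powers of its entries. Then $|q_2/q_4-1|\le1/100$.

Use as coordinates $y$ and the vector $e$ consisting of $w-w(t)$ and of the linear forms squared in the $\cU_j$. Then $\cQ=Q_1(e)+\frac34\kappa^{1/2}t^T\tilde Bt$ with $Q_1\ge|e|^2/4$, and $t=\ep\kappa^{3/4}y+O(|e|)$. For $y=\kappa\hat y$, $e=\kappa^2\hat e$ and $p=\kappa^2\hat p$ we get
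\begin{align*}
\kappa^{-4}U^L_p=\frac{q_4}4\sum_j\hat y_j^4-\frac{q_2\hat p}2|\hat y|^2+\frac{3\ep^2}4\hat y^TB\hat y+Q_1(\hat e)+O(C\kappa^{1/4})
\end{align*}
in $C^2$ on moderate balls. In this step $C$ may contain powers of $D$, which are negligible against powers of $\kappa$.

The first three terms are a positive multiple of $U^B_{p'}\big(\sqrt{2q_4/(3\ep^2)}\,\hat y\big)$ with $p'=2q_2\hat p/(3\ep^2)$. By (P1), the branch of $B$ persists from $p'=p_1$ up to $\hat p=\Lambda$. At $p'=p_1$ the Hessian at the origin is non-degenerate of Morse index one. So $\lm_1(L)<p<\lm_2(L)$ there, and the curve is the principal branch of $L$.

If $U_p^L(x)\le0$, then $|x|^2\le Cp$ and $\cQ\le Cp^2$, so $(\hat y,\hat e)$ is moderate. Hence, in case iii), the curve and its negative are the only global minimum points.

\emph{Step 3: $p\ge\Lambda\kappa^2$.} Up to a constant, the potential is $V=\frac14\sum_i(x_i^2-p)^2+\cQ$. Let $\Omega_\sigma$ be the set of $x$ having the signs of the lift of $\sigma$, with all $|x_i|\ge\frac34\sqrt p$. On this convex set $D^2V\ge\frac{11}{16}p+L$, and on its boundary $V>p^2/25$.

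At the point $\sqrt p\sum_j\sigma_jv_j$, with the spare variables reset to $w(t)$, we have $V\le4N\ep^2p^2+C\kappa^2p\le p^2/100$. So $\Omega_\sigma$ contains exactly one critical point, and it is a non-degenerate minimum point. By \eqref{eqn:large} applied to $B$, the curve of Step 2 ends in $\Omega_{\sigma^*}$ when $\Lambda$ is large. Hence $L$ is adiabatic and i) holds.

\emph{Step 4: comparison of the wells.} Assume the hypotheses of iii), and let $p\ge\Lambda\kappa^2$. A global minimum point has $V\le p^2/100$, so $0.89\le|x_i|/\sqrt p\le1.1$. Comparison with $\sqrt p$ times a lift gives also $V<p/2$. Two opposite signs in one group would give $(a_{jk}-y_j)^2>p/2$. So every global minimum point lies in some $\Omega_\sigma$.

For $\sigma\ne\pm\sigma^*$ we have
\begin{align}\label{eqn:gaps}
E_{J'}(\sigma)\ge E_{J'}(\sigma^*)+1,\qquad\sigma^TB\sigma\ge(\sigma^*)^TB\sigma^*+1 .
\end{align}
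To see the second inequality, let $p'\to\infty$. Then $U^B_{p'}(\sqrt{p'}\sigma)-\min U^B_{p'}\ge p'/C$, while the same difference for $\sigma^*$ stays bounded by \eqref{eqn:large}. This gives a strict inequality between integers.

Consider a single group, with potential $V_1=\frac14\sum(x_i^2-p)^2+\cU$. As in Step 3, it has a unique minimum point $x^\circ$ in $\{x_i\ge\frac34\sqrt p\}$. This point is interior, $|x^\circ_i|\le1.1\sqrt p$, and its spare variables vanish by symmetry. On that set
\begin{align}\label{eqn:V1}
V_1(x^\circ+\delta)\ge V_1(x^\circ)+\cU(\delta)+\tfrac p3|\delta|^2 .
\end{align}
At $x^\circ$ put $e_1=g$, $e_k=z_k-z_{k-1}/2$ for $2\le k\le3D+1$, and $e_{3D+2}=0$. The critical point equations read
\begin{align*}
e_k=\tfrac12e_{k+1}-\beta_kz_k,\qquad\beta_k=3a_k^2-p+z_k^2\ge p/2 .
\end{align*}
If $z_{3D+1}\le0$, backward induction gives $y\le0$, which is false. So $z_{3D+1}>0$, and the same induction gives $e_k<0$, $z_{k-1}>2z_k$ and $|g|\ge\frac p2(\ep y-|g|)$. The values $t^\circ,g^\circ$ of $t,g$ at $x^\circ$ therefore satisfy
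\begin{align}\label{eqn:ports}
0<t^\circ\le\kappa^{3/4}\sqrt p,\qquad|g^\circ|\ge\sqrt p\,\min\{p,1\}/C .
\end{align}

Define
\begin{align*}
V(\sigma)=NV_1(x^\circ)+\mu(g^\circ)^2E_{J'}(\sigma)+\tfrac34\kappa^{1/2}(t^\circ)^2\sigma^T\tilde B\sigma .
\end{align*}
Test $V$ at $(\sigma^*_jx^\circ)_j$, with the spare variables reset to $w(t)$ if $p\le1$. This gives
\begin{align}\label{eqn:upper}
\min V\le V(\sigma^*)+C\min\{p,1\}(t^\circ)^2 .
\end{align}
For a lower bound on $\Omega_\sigma$, write $x=(\sigma_jx^\circ+\delta_j)_j$, and let $\delta g,\delta t$ be the induced changes of $g,t$. We use half of $\sum_j\cU(\delta_j)\ge|\delta g|^2$ in \eqref{eqn:V1} to absorb the change of $\mu E_{J'}(g)$. The loss is at most $\mu^2\|J'\|^2N(g^\circ)^2\le\frac12\mu(g^\circ)^2$.

By convexity, the right side of \eqref{eqn:chain} decreases by at most $C\kappa^{1/2}t^\circ|\delta t|$. Also
\begin{align*}
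|\delta t|^2\le C(1+\kappa^{3/2}/p)\sum_j\Big(\tfrac12\cU(\delta_j)+\tfrac p3|\delta_j|^2\Big).
\end{align*}
So the rest of \eqref{eqn:V1} absorbs this decrease, with a loss of at most $C\kappa^{1/2}(t^\circ)^2(\kappa^{1/2}+\Lambda^{-1})\le\frac18\kappa^{1/2}(t^\circ)^2$. Together with \eqref{eqn:gaps} and \eqref{eqn:upper}, for $\sigma\neq\pm\sigma^*$ we obtain
\begin{align*}
\min_{\Omega_\sigma}V-\min V\ge\tfrac12\mu(g^\circ)^2+\big(\tfrac12\kappa^{1/2}-C\min\{p,1\}\big)(t^\circ)^2 .
\end{align*}
This is positive if the bracket is non-negative. Otherwise $\min\{p,1\}\ge\kappa^{1/2}/C$. Then by \eqref{eqn:ports} the first term is at least $\kappa^{1/2}p\min\{p,1\}/C$, and the second is at least $-C\kappa^{3/2}p\min\{p,1\}$. The sum is again positive, and iii) follows.
\end{proof}

\subsection{Graphs and the proofs of the main results}

\begin{lemma}\label{lem:graph}
Let $L$ be a symmetric integer $N\times N$ matrix with $|L_{ij}|\le W$, where $W\ge1$ is an integer, and let $b=(2N+3)W$. There is a simple graph with vertices $(i,k,e)$, where $i\le N$, $k\in{\bf Z}/b{\bf Z}$ and $e=\pm1$, whose adjacency matrix $A$ satisfies
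\begin{align}\label{eqn:layers}
U^A_{p-b+W}(x)=\sum_{k,e}U^L_p(x^{k,e})+\tfrac12x^TRx,\qquad x^{k,e}_i:=e\,x_{(i,k,e)} .
\end{align}
Here $R\ge0$, and $\ker R$ is the space $X$ on which all the layers $x^{k,e}$ agree.
\end{lemma}

\begin{proof}
For $i<j$, join $(i,k,e)$ to $(j,k+l,e\,\sgn L_{ij})$ for $0\le l<|L_{ij}|$. Join $(i,k,1)$ to $(i,k+l,-1)$ for $0\le l<b-W-L_{ii}$. Let $\hat L$ act as $L$ on each layer, and put $R=A+b-W-\hat L$. Then \eqref{eqn:layers} holds and $RX=0$.

Let $A_0$ be the adjacency matrix of the union of the complete bipartite graphs between $(i,\cdot,1)$ and $(i,\cdot,-1)$. Then $A_0\ge0$ on $X^\perp$, $\|A-A_0\|\le(N+1)W$ and $\|\hat L\|\le NW$. Hence $R\ge W$ on $X^\perp$.
\end{proof}

By \eqref{eqn:layers}, the lowest eigenvectors, the global minimum points and the minimizing sign vectors for $A$ are those for $L$, repeated on every layer. A non-degenerate minimum point for $L$ gives one for $A$ in the same way. So the graph is adiabatic, or crossing-free, whenever $L$ is, and the terminal states correspond.

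\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:latch} to $J$ and the program of Lemma \ref{lem:search}. Define $J'$ on the spins of $B$ as follows: it equals $J$ on the spins $\xi$, and it couples every other spin to $\xi_1$ with weight $1$. Its ground states are the vectors $(v_1,\dots,v_1,v)$, where $v$ is a ground state of $J$. In particular, the terminal state $(1,\dots,1,\tau)$ of $B$ is one of them.

Now apply Proposition \ref{prop:int} and Lemma \ref{lem:graph}. For each $i\le n$, mark one spin of the group belonging to $\xi_i$, in the layer $(k,e)=(0,1)$. Assertions i)--iii) follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:np}]
The first assertion follows by applying Theorem \ref{thm:main} to a Max-Cut instance $J$. For the second, replace $J$ by $4n^2J$ and add independent uniform weights from $\{1,\dots,2n\}$ to the couplings between spin $1$ and the other spins. Every new ground state is an old one. By the isolation lemma \cite{MVV}, a family of subsets of an $n$-set has a unique member of least weight with probability at least $1/2$ under such weights. Applied to the sets $\{i:v_i\ne v_1\}$, this leaves only one pair of ground states, and iii) applies.
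\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
We use the following result of Eppstein \cite[Observation 9 and Theorem 3]{Epp}, which builds on \cite{Ben}. Computing $\pi^{\bar k}(z)$ from a reversible circuit $\pi$, a string $z$ and a binary integer $\bar k$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$, under reductions with polynomial-time pre- and post-processing. Conjugating by addition of $z$ modulo $2$, we may assume $z=0$.

Thus, for any language in PSPACE, Lemma \ref{lem:rev} gives a program with output $(1,1)$ on yes-instances and $(1,-1)$ on no-instances. Repeat the proof of Theorem \ref{thm:main} with this program and $J=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. The graph is adiabatic, and its only maximum cut is $x_{(i,k,e)}=\pm e$. Its terminal state is this cut exactly on yes-instances.

For membership we use Canny's theorem \cite{Can}: given a semi-algebraic set described by polynomials of bounded degree with rational coefficients, one can decide in polynomial space whether two rational points lie in the same component. By root separation, we can compute a rational $p_1$ with $\lm_1<p_1<\min\{\lm_2,1\}$. Let $Z$ be the set of $(x,p,T)$ such that $p_1\le p\le1$, $\nabla U_p(x)=0$ and $D^2U_p(x)=T^TT$, where $T$ is upper triangular with positive diagonal.

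By Lemma \ref{lem:three} and the implicit function theorem, the components of $Z$ meeting $\{p=p_1\}$ are the two principal arcs. So $\sigma$ is a terminal state if and only if the slices $\{p=p_1\}$ and $\{p=1,\ \sigma_ix_i>0\text{ for all }i\}$ are joined in $Z$. This becomes a question about two points after we add one coordinate and attach cones over the two slices, with vertices $(0,1)$ and $(0,-1)$. Enumerating all $\sigma$ takes polynomial space.
\end{proof}

\begin{remark}
In \cite{LVV} the coupling strength is raised at fixed gain, which corresponds to sweeping only $p<0$ in \eqref{eqn:pote}. Our graphs are easy in that sense too. The signs for $L$ are constant once its pump exceeds $W$, and for the graph this is the pump value $2W-b<0$.
\end{remark}

\section{Capture by the principal branch in SB algorithm}\label{sec:SB}

We first show by a volume argument that most orbits leave the origin without delay. Then we show that every such orbit follows the branch. In this section $c$ and $C$ are positive constants independent of $\delta$ and $\eta$.

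Put $L=-S-\lm_1$ and shift $p$ accordingly, so that $\lm_1=0$. Let $e$ be a unit vector in $\ker L$, let $q=\sum_ie_i^4$, and write $x=ue+x_\perp$ with $x_\perp\perp e$. Along an orbit we regard the energy $H=\frac12|\dot x|^2+U_p(x)$ as a function of $p$. Then
\begin{align}\label{eqn:dH}
\frac{dH}{dp}=-\frac12|x|^2 .
\end{align}
Hence $H\le C\delta^2$, and the orbits are uniformly bounded for $p\le p_*$. If $p>0$ is small and $H<0$, then $x^TLx\le p|x|^2$ and $U_p\ge-Cp^2$. It follows that
\begin{align}\label{eqn:neg}
|x_\perp|\le C\sqrt p\,|u|,\qquad\frac{|H|}p\le u^2\le Cp,\qquad|\dot x|\le Cp,\qquad\ddot u=u\big(p-(q+O(\sqrt p))u^2\big).
\end{align}

\subsection{Leaving the origin}

\begin{lemma}\label{lem:leave}
There is $c_1>0$ such that, for every sufficiently small fixed $P>0$, we have $H(3P)\le-c_1P^2$ with probability tending to one.
\end{lemma}

\begin{proof}
\emph{Step 1: $P\le p\le2P$.} In this step the constants may depend on $P$. Consider two solutions which stay in $\{|x|\le\rho\}$, with bounded speed, for a time $T$. For their difference put
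\begin{align*}
\mathcal W=\Delta u\,\Delta\dot u-|\Delta\dot x_\perp|^2-\Delta x_\perp^T(L-p)\Delta x_\perp .
\end{align*}
We have $\Delta\ddot x=-(L-p)\Delta x+O(\rho^2|\Delta x|)$. If $\rho$ is small, then as long as $\mathcal W\ge0$,
\begin{align*}
\dot{\mathcal W}\ge\Delta\dot u^2+P\Delta u^2-C\rho^2(\Delta u^2+\Delta\dot u^2)\ge\sqrt P\,\mathcal W .
\end{align*}
Since $\mathcal W$ is bounded, the initial states of such solutions meet each line of direction $(e,e)$ in a set of diameter at most $Ce^{-\sqrt PT/2}$. By Fubini's theorem their volume obeys the same bound.

By Liouville's theorem, the state at any time has density at most $C\delta^{-2n}$. Take $T=(4n+2)P^{-1/2}\log(1/\delta)$. Then the probability of staying in $\{|x|\le\rho\}$ throughout a given time window of length $T$ is at most $C\delta$.

There are $\lfloor P/(\eta T)\rfloor\to\infty$ disjoint windows. By Markov's inequality, with probability $1-O(\delta)$ at least half of them contain a time with $|x|>\rho$. Each such window lowers $H$ by at least $c\eta$, by \eqref{eqn:dH} and the bound on the speed. Since $\eta T\to0$, we get $H(2P)\le C\delta^2-c/T\le-\eta$.

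\emph{Step 2: $2P\le p\le3P$.} Now the constants are independent of $P$. Suppose that $H\le-2^{-k}P^2$ with $k\ge1$. By \eqref{eqn:neg}, $u^2\ge2^{-k}P/3$, and $\frac{d^2}{dt^2}|u|\ge P|u|$ while $u^2\le P/(2q)$. Comparison with $\cosh(\sqrt P\,t)$ shows that every time interval of length $Ck/\sqrt P$ contains a time with $u^2>P/(2q)$. As $|\dot x|\le CP$, the energy falls by at least $c\eta\sqrt P$ on such an interval.

Hence $H$ reaches $-2^{1-k}P^2$ while $p$ grows by at most $Ck(2^{-k}P+\eta/\sqrt P)$. Sum this over $k_1<k\le1+\log_2(P^2/\eta)$. The sum is less than $P$ if $k_1$ is a large constant and $\eta$ is small. The lemma follows with $c_1=2^{-k_1}$.
\end{proof}

\subsection{Following the branch}

We need the expansion
\begin{align}\label{eqn:exp}
x_*(p)=\sqrt p\,X(p),\qquad X\text{ analytic near }0,\quad X(0)=e/\sqrt q .
\end{align}
It follows from the implicit function theorem, applied to the equations $\sum_ie_i(X_i^3-X_i)=0$ and $LX_\perp+p\,\big((X_i^3-X_i)_i\big)_\perp=0$. In particular $m(p):=U_p(x_*(p))=-(1+o(1))p^2/(4q)$ as $p\to0^+$. Also $m'=-\frac12|x_*|^2$.

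\begin{proof}[Proof of Theorem \ref{thm:SB}]
Suppose that \eqref{eqn:track} fails. By Lemma \ref{lem:leave} and a diagonal argument, there is a sequence of orbits with $\delta,\eta\to0$ for which the left side of \eqref{eqn:track} stays away from zero, and such that for each small dyadic $P=2^{-j}$ eventually $H(3P)\le-c_1P^2$.

Pass to a subsequence. The energies converge uniformly to a Lipschitz function, again denoted by $H$, and $H(p)\le-cp^2$ for small $p>0$. The occupation measures of $(p,x,\dot x)$ converge weakly to $dp\,d\mu_p$. Write $\la\cdot\ra$ for the integral against $\mu_p$. For almost every $p$, the measure $\mu_p$ lies on the energy level $H(p)$, and
\begin{align}\label{eqn:inv}
H'=-\tfrac12\la|x|^2\ra,\qquad\big\la\dot x\cdot\nabla_x\phi-\nabla U_p\cdot\nabla_{\dot x}\phi\big\ra=0\quad\text{for all }\phi\in C^1(\R^{2n}).
\end{align}
The second identity holds because its integrand equals $\eta\,d\phi/dp$ along each orbit. We claim that $\cE:=H-m$ vanishes.

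\emph{Step 1: $\cE(p)=o(p^2)$.} Taking $\phi=x\cdot\dot x$ gives
\begin{align}\label{eqn:vir}
p\la|x|^2\ra=-4H+\mathcal D,\qquad\mathcal D:=\la3|\dot x|^2+x^TLx\ra .
\end{align}
Thus $(H/p^2)'=-\mathcal D/(2p^3)$. So the bounded function $H/p^2$ has a limit at $0^+$, and $\mathcal D=o(p^2)$ along some sequence $p\to0^+$.

By \eqref{eqn:neg}, $u^2\ge cp$ on the support of $\mu_p$, so we may take $\phi=\dot u/u$ there. Along the sequence this gives
\begin{align*}
p-(q+o(1))\la u^2\ra=\la\dot u^2/u^2\ra=o(p).
\end{align*}
Hence $\la|x|^2\ra=(1+o(1))p/q$, and \eqref{eqn:vir} shows that the limit of $H/p^2$ is $-1/(4q)$. This is also the limit of $m/p^2$.

\emph{Step 2: $\cE=0$ near $0$.} By Step 1 and \eqref{eqn:neg}, on the support of $\mu_p$ the point $x$ is within $o(\sqrt p)$ of $\pm x_*(p)$. Reflect the part near $-x_*$ by $(x,\dot x)\mapsto(-x,-\dot x)$. This preserves \eqref{eqn:inv}, because the two parts are separated.

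Write $x=x_*+v$ and $A=D^2U_p(x_*)$. Taking $\phi=\dot x_i$ gives $(A\la v\ra)_i=-\la3x_{*i}v_i^2+v_i^3\ra$. Since $Ax_*'=x_*$, we obtain
\begin{align}\label{eqn:dE}
\cE'=-x_*\cdot\la v\ra-\tfrac12\la|v|^2\ra=\Big\la\sum_ix_{*i}'\big(3x_{*i}v_i^2+v_i^3\big)-\tfrac12|v|^2\Big\ra .
\end{align}
Put $Z(v)=\frac3{2q}\sum_ie_i^2v_i^2-\frac12|v|^2$. By \eqref{eqn:exp},
\begin{align*}
\cE'=\la Z(v)+o(1)|v|^2\ra,\qquad U_p(x)-m=\tfrac12v^TLv+p\big(Z(v)+o(1)|v|^2\big).
\end{align*}
As $Z(e)=1$, we have $U_p(x)-m\ge p|v|^2/2$ for small $p$. Therefore $p\,\cE'\le2\la U_p-m\ra\le2\cE$. So $\cE/p^2$ is non-negative and non-increasing, and it tends to $0$ at $0^+$. It vanishes identically near $0$.

\emph{Step 3: the rest of the branch.} Fix a small $p'>0$. Up to sign and along a subsequence, the orbits at $p'$ converge to $(x_*(p'),0)$. Since the model is adiabatic, there are $r,\gamma>0$ such that $U_p(x_*+v)-m\ge\gamma|v|^2$ for $|v|\le r$ and $p'\le p\le p_*$.

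As long as $\cE<\gamma r^2/2$, the orbits far enough along the sequence stay in these balls. Then \eqref{eqn:dE} holds and gives $\cE'\le C\la|v|^2\ra\le C\cE$. By Gronwall's inequality, $\cE=0$ on $[p',p_*]$. So the orbits converge uniformly to $(x_*,0)$ there. For $p\le p'$, the bound $H\le C\delta^2$ gives $|x|+|\dot x|\le C\sqrt{p'}+o(1)$. Since $p'$ is arbitrarily small, this contradicts the choice of the sequence, and \eqref{eqn:track} follows.

Finally, $x_*(p_*)$ is a strict local minimum point and has the terminal signs, because $S$ has zero diagonal and the unshifted $p_*$ is positive. Once the pump is held fixed, conservation of energy keeps the orbit near $\pm x_*(p_*)$ for all time.
\end{proof}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:pspace} also describe the gradient CIM $\dot x=-\nabla U_p(x)$. If its pump is first held in $(\lm_1,\lm_2)$, almost every orbit converges to $\pm x_*(p)$, by Lemma \ref{lem:three} and the stable manifold theorem. If the pump is then raised slowly enough over a bounded interval, the orbit follows the uniformly attracting branch.
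\end{remark}

\appendix
\section{Some computations}

\begin{lemma}\label{lem:app1}
Let $q_k$ be the $k$th iterate of $q(u)=u(3-u^2)/2$. Then $u^4(1+q_k(u))/2$ converges to $u_+^4$ in $C^2([-1,1])$ exponentially fast in $k$.
\end{lemma}

\begin{proof}
The odd map $q$ preserves $[0,1]$, and there $|q'|\le3/2$ and $|q''|\le3$. By induction $|q_k'|\le1.5^k$ and $|q_k''|\le4\cdot2.25^k$. For $|u|\le1.3^{-k}$, the function $u^4(q_k(u)-\sgn\,u)$ and its first two derivatives are therefore $O(0.8^k)$.

Let $u\ge1.3^{-k}$. Since $q(u)\ge11u/8$ on $[0,1/2]$, the orbit of $u$ reaches $[1/2,1]$ within $0.83k+1$ steps. After that, $1-q(u)\le\frac32(1-u)^2$ gives doubly exponential convergence. So for large $k$ we have $1-q_j(u)\le10^{-k}$ and $|q'(q_j(u))|\le3\cdot10^{-k}$ for $j\ge k-2$. By the chain rule, $q_k'(u)$ and $q_k''(u)$ are exponentially small.
\end{proof}

\begin{lemma}\label{lem:app2}
Inequality \eqref{eqn:base} holds if $K$ and $W_0$ are large absolute constants.
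\end{lemma}

\begin{proof}
Apply \eqref{eqn:id} at $x^\circ(p)$. The matrix $A$ preserves $E_0$, $E_1$ and $E_2$. On $E_0$ its eigenvalues are $0$ and $3q+27/q\ge18$. On $E_2$ it is at least $K-5$. On $E_1$ it equals $3q-11=\omega-2c^2\ge-8$.

For a pair $a\pm y$ put $Z=a^2-c^2$ and $\delta=\big||a|-c\big|$. Its two quartic terms and its $E_1$-term add up to
\begin{align*}
T=\tfrac12(Z+y^2)^2+(2a^2+\omega-2c^2)y^2=\tfrac12y^4+3Zy^2+\tfrac12Z^2+\omega y^2 .
\end{align*}
If $c\le4$, then $Z\ge-8\delta$, so $T\ge\frac14y^4+\omega y^2-576\delta^2$. If $c>4$ and $|a|\ge3c/4$, then $T\ge(18-8)y^2$. If $c>4$ and $|a|<3c/4$, then $\delta>c/4$ and
\begin{align*}
T\ge\tfrac12(Z+y^2)^2-8y^2\ge y^2-41+9Z\ge y^2-12c^2\ge y^2-192\delta^2 .
\end{align*}

Let $x_0,x_2$ be the components of $x$ in $E_0,E_2$, and put $\Delta=\big||\bar c|-c\big|$. Then $\sum_j\delta_j^2\le2d\Delta^2+|x_2|^2$. For $p\ge-4$ we have $c^2/4\ge c_*$ for an absolute constant $c_*\in(0,1)$. There are at least $7W$ unpaired $c$-spins, and their quartic terms add up to at least
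\begin{align*}
c_*\sum(|x_i|-c)^2\ge c_*\big(\tfrac72W\Delta^2-|x_2|^2\big).
\end{align*}
For large $K$ and $W_0$, the term $576\sum_j\delta_j^2$ is therefore absorbed. Apart from the terms in $y$, what remains is at least $\Delta^2+|x_2|^2+9\,\dist(x_0,\R x^\circ)^2$. This is at least $\dist(x_0+x_2,\{\pm x^\circ\})^2/C$, which equals $|u|^2/C$ when $x\cdot x^\circ\ge0$.
\end{proof}

\end{document}
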